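# How Deep Is Deep Enough? Counting the Stochastic Layers of a Gaussian VAE

Claude

*Autonomous unpublished manuscript*

## Abstract

For continuous data, one Gaussian latent layer with sufficiently flexible networks is known to make the variational bound of a VAE asymptotically exact. For discrete data, the best bounds in practice come from hierarchies with dozens of stochastic layers, and it has remained unclear whether this depth is needed once network capacity is unlimited. We determine how much is needed. To bring the bound within $\varepsilon$ nats of the entropy of every distribution on $d$ discrete coordinates, a VAE with Gaussian conditionals and a factorized decoder requires
$$\Theta\left(\varepsilon^{-1/3}+\log^* d\right)$$
stochastic layers, where $\log^*$ is the iterated logarithm. The lower bound allows arbitrary latent dimensions, covariances and networks, while the upper bound uses one scalar latent per layer. Moreover, no finite depth closes the gap for any distribution with dependent coordinates. The results come from comparing each layer with a collapsed one: a Gaussian layer that reveals a small amount $I$ of information about a bit wastes order $I^4$ nats at best.

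## 1 Introduction

A hierarchical variational autoencoder (VAE) (Kingma and Welling, 2014; Rezende et al., 2014; Sønderby et al., 2016) generates a data point $x$ from latent layers $z=(z_1,\dots,z_T)$, with $z_t\in\mathbb R^{\kappa_t}$. We consider discrete data $x\in\mathcal A^d$, where $\mathcal A$ is a finite alphabet containing $0$ and $1$. The model and its top-down encoder are
$$p(x,z)=\prod_{t=1}^T p(z_t|z_{<t})\prod_{j=1}^d p(x_j|z),\qquad q(z|x)=\prod_{t=1}^T q(z_t|x,z_{<t}).\tag{1}$$
As is standard (Vahdat and Kautz, 2020; Child, 2021), all conditionals of $z_t$ are nondegenerate Gaussians. Given a data distribution $P$, training minimizes
$$\mathcal L=\mathbb E\left[-\log p(x|z)\right]+\sum_{t=1}^T\mathbb E\,\mathrm{KL}\left[q(z_t|x,z_{<t})\,\|\,p(z_t|z_{<t})\right]\ \ge\ H(P),\tag{2}$$
where expectations are under $P(x)q(z|x)$ and $H$ is entropy in nats.

An unrestricted autoregressive model attains $H(P)$. To ask whether a VAE can do the same, define
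$$\mathcal G_T(P)\triangleq\inf\mathcal L-H(P).\tag{3}$$
The infimum is over all latent dimensions and all Borel functions producing the means, covariances and decoder probabilities. Thus $\mathcal G_T$ is the part of the loss that neither more capacity nor better optimization can remove. It is nonincreasing in $T$.

Let $T^*(d,\varepsilon)$ be the least $T\ge1$ such that $\mathcal G_T(P)\le\varepsilon$ for every $P$ on $\mathcal A^d$. Write $\log^*d$ for the number of natural logarithms needed to bring $d$ to at most $1$. Our main result is
$$T^*(d,\varepsilon)=\Theta\left(\varepsilon^{-1/3}+\log^*d\right)\qquad(d\ge2,\ 0<\varepsilon\le1),\tag{4}$$
with absolute constants. Section 2 reviews earlier work, and Section 3 classifies Gaussian layers. Our contributions are then as follows:

- In Section 4 we show that a single bit repeated $d$ times forces both terms in (4).
- In Section 5.1 we give a matching construction for every $P$, with constants independent of the entropy and the alphabet.
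- In Section 5.2 we show that $\mathcal G_T(P)=0$ only for product distributions. We also show that restricting the variances, as diffusion models do, lowers the exponent of convergence from three to two or one.

Section 6 summarizes the argument and its limits.

## 2 Recent Work and Conflicting Evidence on Depth

One line of work suggests that a single layer should suffice. Doersch (2016) asked whether the approximation error of a Gaussian VAE vanishes with arbitrarily powerful networks, and argued that it does for one-dimensional densities. Dai and Wipf (2019) established this for densities in any dimension by sending the decoder variance to zero. On binarized images, Cremer et al. (2018) observed that larger decoders shrink the gap caused by a Gaussian encoder. Zhao et al. (2017) argued that under ideal training a hierarchy adds little representational power.

Another line points the other way. Child (2021) found that stochastic depth improves the bound at a fixed parameter count. He also showed that $d$ layers can emulate an autoregressive model, using encoders that copy the data exactly. Diffusion models use very many layers or a continuum (Tzen and Raginsky, 2019; Ho et al., 2020; Kingma et al., 2021). The closest negative result is by Shekhovtsov et al. (2022), who showed that a one-layer exponential-family VAE has a tight bound only if its decoder is a generalized linear model. To our knowledge, no earlier result gives a lower bound on depth at unlimited width, or an upper bound for (1) that is independent of the entropy.

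Related ideas appear in work on a different question. In studying bad local minima, Dai, Wang and Wipf (2019) controlled arbitrary decoders by scaling the latent signal with one factor $w\in[0,1]$ and comparing the result with the collapsed solution $q=p$. They also emphasized that selective collapse is useful, and that an unavoidable reconstruction error limits how confident the decoder can be. A similar contraction toward collapse is one step in our main lower bound, and layers that are nearly or selectively collapsed give our upper bound.

Several other ingredients have precedents. The moment equations in Appendix A, including their obstruction at order four for two components, appear in the analysis of overfitted Gaussian mixtures by Ho and Nguyen (2016). Charging each round of a protocol by the movement of a posterior martingale is familiar from information complexity (Braverman et al., 2013). Errors decaying as a tower of exponentials are known for Gaussian channels with feedback (Gallager and Nakiboğlu, 2010). Our random choice of means is a soft-covering argument (Wyner, 1975; Hou and Kramer, 2013).

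## 3 Taxonomy of Gaussian Layers

Let $\pi_t$ be the conditional law of $x$ given $z_{\le t}$ under $P(x)q(z|x)$. We call it the *belief*. It is a martingale started at $\pi_0=P$, and its support never changes.

Given the history, a layer consists of a Gaussian $p$ and Gaussians $q_x$. It updates the current belief $\pi$ to $\pi'$ and incurs a *mismatch* $D$:
$$\bar q=\sum_x\pi_xq_x,\qquad \pi'_x=\frac{\pi_xq_x(z)}{\bar q(z)}\ \text{ with } z\sim\bar q,\qquad D=\mathrm{KL}[\bar q\,\|\,p].$$
Now $\mathcal L-H(P)$ is the KL divergence from $P(x)q(z|x)$ to $p(x,z)$. Apply the chain rule in the order $z_1,\dots,z_T,x$, as Hoffman and Johnson (2016) do for one layer. The best decoder is the product of the marginals of $\pi_T$, and with this decoder
$$\mathcal L-H(P)=\sum_{t=1}^T\mathbb E D_t+\mathbb E\,\mathrm{TC}(\pi_T).\tag{5}$$
Here the total correlation $\mathrm{TC}(\pi)$ is the sum of the $d$ marginal entropies minus $H(\pi)$. It satisfies $0\le \mathrm{TC}(\pi)\le dH(\pi)$.

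A collapsed layer, with $q_x=p$ for all $x$, costs nothing and leaves the belief unchanged. Among layers that can move the belief, we distinguish four nested families:

(i) The encoder covariance equals the prior covariance, as in the reverse steps of Kingma et al. (2021).

(ii) The two covariances may differ, but the encoder covariance does not depend on $x$. This includes diffusion models with an additive Gaussian forward process and learned reverse covariances (Bao et al., 2022).

(iii) All Gaussian moments are free. This is the model (1).

(iv) The prior may be non-Gaussian. Taking $p=\bar q$ with widely separated $q_x$ then sends (5) to zero in one layer.

Family (iv) moves the whole modeling task into the prior. Our subject is family (iii), and we return to (i) and (ii) in Section 5.2.

## 4 Insights from a Single Repeated Bit

Let $P_d$ put mass $1/2$ on each of $(0,\dots,0)$ and $(1,\dots,1)$. Here $\mathrm{TC}(\pi)=(d-1)H(\pi)$, so the latent layers must reveal the bit. However, a mixture of two distinct Gaussians is never Gaussian, so every informative layer has positive mismatch. The following result quantifies this tension. All proofs are in the appendices.

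**Proposition 1.** *There is an absolute constant $c>0$ such that $\mathcal G_T(P_d)\ge cT^{-3}$ for all $d\ge2$ and $T\ge1$.*

To see where the exponent comes from, separate two encoder means by a small distance $s$. This reveals order $s^2$ nats. The variances can be tuned so that $\bar q$ matches three moments of $p$, but never four. The density error is then of order $s^4$, and the mismatch is of order $s^8$. Spreading the bit over $T$ layers gives $s^2\approx1/T$ and a total cost of $T\cdot T^{-4}$. The main work in the proof is to show that high-dimensional latents with full covariances do no better.

There is a second obstacle. Gaussian tails leave some doubt about the bit, and a factorized decoder pays for that doubt in every coordinate.

**Proposition 2.** *For every $B>0$ there is a constant $C_B$ such that $\mathcal G_T(P_d)\le B$ implies $T\ge\frac12\log^*d-C_B$.*

Hence at any fixed depth the gap tends to infinity with $d$, even though the data contain only one bit.

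## 5 Extending to Arbitrary Discrete Data

A general distribution can have entropy proportional to $d$, so one might expect it to be much harder than $P_d$. In fact the repeated bit is a worst case, up to constants.

### 5.1 From Nearly Collapsed Layers to a Universal Bound

**Proposition 3.** *There are absolute constants $C$ and $N_0$ such that, for every finite alphabet, every $d$, every $P$ on $\mathcal A^d$ and every integer $N\ge N_0$,*
$$\mathcal G_{N+\log^*d}(P)\le CN^{-3}.$$
*The bound is achieved with scalar latents whose priors are independent standard Gaussians.*

The construction has three stages. An opening layer assigns narrow Gaussians to improbable points and stays collapsed on the others. This reduces the remaining entropy to $O(\log N)$. Fewer than $N$ nearly collapsed layers then concentrate the belief on one point. They match four moments while the belief is diffuse and three otherwise, which avoids a logarithmic loss. Finally, $\log^*d$ closing layers remove the remaining doubt. Each is exactly collapsed when the most probable point is correct, so it can afford a strong signal otherwise.

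Combining Propositions 1–3 gives our main result.

**Corollary 4.** *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $0<\varepsilon\le1$,*
$$\max\left\{c\,\varepsilon^{-1/3},\ \tfrac12\log^*d-C\right\}\ \le\ T^*(d,\varepsilon)\ \le\ C\varepsilon^{-1/3}+\log^*d .$$
*Since $T^*\ge1$, this proves (4).*

### 5.2 Practical Implications

The failure of finite depth is not special to $P_d$, or even to discrete decoders.

**Proposition 5.** *Let $P$ be supported on $n\ge2$ points, and put $K=n(n+3)/2$.*

*(a) If $P$ is a distribution on $\mathcal A^d$ that is not a product, then $\mathcal G_T(P)\ge c_PT^{1-K}$ for all $T$, with $c_P>0$.*

*(b) Suppose instead that the points lie in $\mathbb R^d$ and the decoder is $\mathcal N(\mu(z),\gamma I)$ with $\gamma$ fixed. Let $\mathcal L^*$ be the infimum of (2) over arbitrary, possibly non-Gaussian, encoders and priors. Unless a collapsed model attains $\mathcal L^*$, every $T$-layer Gaussian model has $\mathcal L\ge\mathcal L^*+c_{P,\gamma}T^{1-K}$, with $c_{P,\gamma}>0$.*

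Part (a) shows that the exactness theorem of Dai and Wipf (2019) has no discrete counterpart, except when no latent variables are needed. In part (b), $\mathcal L^*$ is the rate–distortion Lagrangian up to a constant. Upper bounds on it obtained from VAEs (Yang and Mandt, 2022) are therefore strictly loose on a finite data set whenever all conditionals are Gaussian and the optimal rate is positive.

We can also identify which design choice supplies each power of $T$.

**Proposition 6.** *Fix $d\ge2$, and let $P$ put masses $1/3$ and $2/3$ on $(0,\dots,0)$ and $(1,\dots,1)$. As $T\to\infty$, the optimal gap is $\Theta(T^{-1})$ in family (i), $\Theta(T^{-2})$ in family (ii), and $\Theta(T^{-3})$ in family (iii).*

Learning the prior variance gains one order, and letting the encoder variance depend on the data gains another. No further refinement of Gaussian conditionals gains a third.

## 6 Discussion

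We have shown that stochastic depth is a resource that network capacity cannot replace. The argument has three steps:

1. A factorized decoder requires the latent layers to move the belief to a nearly product distribution.
2. A Gaussian layer pays for any such movement. For one bit, the least payment is the fourth power of the information revealed, which gives $\varepsilon^{-1/3}$.
3. The remaining doubt must fall below order $1/d$. Each layer can reduce it by only a bounded number of exponentiations, which gives $\log^*d$.

These results concern what the model can represent. Our construction uses unrestricted functions and very small variances, and we make no claim about its computational cost or trainability. Corollary 4 does imply that any need for depth growing faster than $\log^*d$ at fixed accuracy must come from such practical constraints. We have not determined the coefficient of $\log^*d$, which lies between $1/2$ and $1$, or the exact exponent for an individual distribution on three or more points.

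## Appendix A. Shared Calculations

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on latent dimensions.

For densities $f,g$, let $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Jensen's and the Cauchy–Schwarz inequalities give, for any square-integrable test function $\psi$,
$$\mathrm{KL}[f\|g]\ \ge\ \mathrm{Hel}^2(f,g)\ \ge\ \frac{(\mathbb E_f\psi-\mathbb E_g\psi)^2}{2(\mathbb E_f\psi^2+\mathbb E_g\psi^2)}.\tag{6}$$
We also use $\mathrm{KL}\le\chi^2$. The information revealed by a layer is
$$H(\pi)-\mathbb EH(\pi')=\mathbb E\,\mathrm{KL}[\pi'\|\pi]=\sum_x\pi_x\mathrm{KL}[q_x\|p]-D.\tag{7}$$
If $\|m\|^2\le\frac12$ and $\|V\|_F\le\frac12$, Gaussian integration gives
$$\chi^2\big(\mathcal N(m,I+V)\,\|\,\mathcal N(0,I)\big)=\frac{e^{m^\top(I-V)^{-1}m}}{\sqrt{\det(I-V^2)}}-1\le C\left(\|m\|^2+\|V\|_F^2\right).\tag{8}$$

For real or complex vectors $a=(a_x)$ and $b=(b_x)$, define $M_j=M_j(\pi;a,b)$ by
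$$\sum_x\pi_xe^{a_xt+b_xt^2/2}=1+\sum_{j\ge1}M_j\frac{t^j}{j!}.$$
Writing $\langle\cdot\rangle$ for the average under $\pi$, we have
$$M_1=\langle a\rangle,\quad M_2=\langle a^2+b\rangle,\quad M_3=\langle a^3+3ab\rangle,\quad M_4=\langle a^4+6a^2b+3b^2\rangle .$$
Note that $M_j(\pi;sa,s^2b)=s^jM_j(\pi;a,b)$. When $q_x=\mathcal N(a_x,1+b_x)$, $M_j$ is the mean of the Hermite polynomial $\mathrm{He}_j$ under $\bar q$.

Now let $S_0$ be a set of mass $\lambda\in(0,1)$. Put $u=\lambda(1-\lambda)$ and $g=2\lambda-1$, and define
$$a^\circ_x=\lambda-\mathbf 1\{x\in S_0\},\qquad b^\circ_x=-u-\tfrac13g\,a^\circ_x .$$
We have $\langle a^\circ\rangle=0$ and $(a^\circ)^2=u+ga^\circ$. Hence the second, third and fourth moments of $a^\circ$ are $u$, $gu$ and $u^2+g^2u$. Using $g^2=1-4u$, at $(a^\circ,b^\circ)$ we obtain
$$M_1=M_2=M_3=0,\qquad M_4=-\tfrac23u(1-u).\tag{9}$$
Also $|a^\circ|,|b^\circ|\le1$ and $\langle(a^\circ)^2+(b^\circ)^2\rangle\le2u$.

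## Appendix B. Proofs of Propositions 1 and 5

In this appendix the support has $n\ge2$ points. We set $K=4$ if $n=2$, and $K=n(n+3)/2$ otherwise.

### B.1 The cost of one layer

**Lemma 7.** *If all $\pi_x>0$ and $a,b\in\mathbb C^n$ satisfy $M_1=\dots=M_K=0$, then $a=b=0$.*

*Proof.* Let $n=2$, with $S_0$ a single point. The equation $M_1=0$ gives $a=sa^\circ$ for some $s\in\mathbb C$. If $s\ne0$, then $M_2=M_3=0$ are two independent linear equations for $b$, with solution $b=s^2b^\circ$. By (9), $M_4\neq0$, a contradiction. So $a=0$. Now $M_2=0$ gives $b=s'a^\circ$, and $0=M_4=3s'^2u$ gives $b=0$.

For general $n$, suppose some $(a_x,b_x)\ne0$. The function $f(t)=\sum_x\pi_xe^{a_xt+b_xt^2/2}-1$ vanishes to order at least $K+1$ at zero. Merge equal exponents to write $f=\sum_{l=1}^rc_le^{Q_l}$, with nonzero $c_l$ and distinct polynomials $Q_l$ of degree at most two that vanish at zero. Positivity of the weights gives $1\le r\le n+1$.

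The functions $e^{Q_l}$ are analytic and linearly independent. Their Wronskian is therefore $e^{\sum_lQ_l}$ times a nonzero polynomial, whose degree is at most $r(r-1)/2$. Replacing one column by the derivatives of $f$ shows that the Wronskian vanishes at zero to order at least $K+1-(r-1)$. Hence $K+1\le n+n(n+1)/2=K$, a contradiction. ∎

**Lemma 8.** *Let $\mathcal K$ be a compact subset of the open simplex on $n$ points. There is $c>0$, depending only on $\mathcal K$, such that every Gaussian layer applied to a belief $\pi\in\mathcal K$ satisfies*
$$D\ge c\left(\mathbb E\|\pi'-\pi\|_2^2\right)^K.$$

*Proof.* After an affine change of variables, $p=\mathcal N(0,I)$ and $q_x=\mathcal N(m_x,I+V_x)$ on $\mathbb R^\kappa$. Put
$$\Delta=\sum_x\left(\|m_x\|^2+\|V_x\|_F\right),$$
and assume $\Delta>0$, since otherwise the layer is collapsed. If $\Delta\le\frac12$, Pinsker's inequality with (7) and (8) gives $\mathbb E\|\pi'-\pi\|_2^2\le C\Delta$. This expectation is always at most $2$. It therefore suffices to prove $D\ge c\min(\Delta,\frac12)^K$.

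*Contraction toward collapse.* Pass the latent through the channel $z\mapsto wz+\sqrt{1-w^2}\,\xi$, with $\xi$ an independent standard Gaussian. This preserves $p$ and sends $(m_x,V_x)$ to $(wm_x,w^2V_x)$. It multiplies $\Delta$ by $w^2$ and cannot increase $D$. We may thus assume $\Delta\le\frac12$.

*Removing the dimension.* By (8), $F=\bar q/p$ has bounded norm in $L^2(p)$. Write $F=\sum_\alpha c_\alpha\mathrm{He}_\alpha$, and let $f$ be the part with $1\le|\alpha|\le K$. The generating function of the Hermite polynomials gives
$$\sum_\alpha c_\alpha\zeta^\alpha=\sum_x\pi_x\exp\left(m_x^\top\zeta+\tfrac12\zeta^\top V_x\zeta\right),\qquad\zeta\in\mathbb C^\kappa .$$
Take $\zeta$ to be a standard circular complex Gaussian vector. The monomials $\zeta^\alpha$ are then orthogonal with squared norms $\alpha!$, just like the $\mathrm{He}_\alpha$; this is the isometry of Bargmann (1961). Setting $a_x=m_x^\top\zeta$ and $b_x=\zeta^\top V_x\zeta$, we get
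$$\|f\|_{L^2(p)}^2=\mathbb E\sum_{j=1}^K\left|M_j(\pi;a,b)/j!\right|^2.\tag{10}$$

Let $\rho=\sum_x(|a_x|^2+|b_x|)$. By Lemma 7 and compactness, the sum in (10) is at least $c$ on $\{\pi\in\mathcal K,\ \rho=1\}$. By homogeneity it is at least $c\min(\rho,1)^K$ everywhere.

Diagonalizing $V_x$ writes $b_x$ as a weighted sum of independent centered variables $\zeta_i^2$. Thus $\mathbb E|b_x|^2=2\|V_x\|_F^2$ and $\mathbb E|b_x|^4\le C\|V_x\|_F^4$. Also, $a_x$ is complex Gaussian with variance $\|m_x\|^2$. It follows that $\mathbb E\rho^2\ge\Delta^2/n$ and $\mathbb E\rho^4\le C\Delta^4$. The Paley–Zygmund inequality gives $\Pr(\rho\ge c\Delta)\ge c$, and hence $\|f\|_2^2\ge c\Delta^K$.

*Returning to KL.* We have $\mathbb E_{\bar q}f-\mathbb E_pf=\|f\|_2^2$. Gaussian hypercontractivity states that $\|f\|_4\le3^{K/2}\|f\|_2$ for polynomials of degree at most $K$, in any dimension (Janson, 1997, Chapter 5). So $\mathbb E_{\bar q}f^2\le\|F\|_2\|f\|_4^2\le C\|f\|_2^2$. Applying (6) with $\psi=f$ gives $D\ge c\|f\|_2^2\ge c\Delta^K$. ∎

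### B.2 Summing over layers

**Lemma 9.** *Let $\Psi\ge0$ be continuous on the simplex over the support of $P$, with $\Psi(P)>0$. There is $c=c(P,\Psi)>0$ such that every $T$-layer Gaussian model satisfies*
$$\sum_t\mathbb ED_t+\mathbb E\Psi(\pi_T)\ge cT^{1-K}.$$

*Proof.* Choose a closed ball $\mathcal K$ of radius $r>0$ around $P$, inside the open simplex, on which $\Psi\ge\Psi(P)/2$. If the belief stays in $\mathcal K$ through time $T$ with probability at least $\frac12$, then $\mathbb E\Psi(\pi_T)\ge\Psi(P)/4$ and we are done.

Otherwise let $\tau$ be the first exit time, capped at $T$, and put
$$Y_t=\mathbf 1\{t\le\tau\}\ \mathbb E\left[\|\pi_t-\pi_{t-1}\|_2^2\,\middle|\,z_{<t}\right].$$
Martingale increments are orthogonal, so $\sum_t\mathbb EY_t=\mathbb E\|\pi_\tau-P\|_2^2\ge r^2/2$. Lemma 8 and Jensen's inequality give
$$\sum_t\mathbb ED_t\ge c\sum_t\mathbb EY_t^K\ge cT\left(\frac{r^2}{2T}\right)^K.\qquad∎$$

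For Proposition 1, use (5) and $\mathrm{TC}(\pi)=(d-1)H(\pi)\ge H(\pi)$. Apply Lemma 9 with $\Psi=H$ and $K=4$. The constant does not depend on $d$.

For Proposition 5(a), take $\Psi=\mathrm{TC}$.

For Proposition 5(b), the derivation of (5) gives, with the best decoder,
$$\mathcal L-H(P)=\sum_t\mathbb ED_t+\mathbb E\psi(\pi_T),\qquad\psi(\pi)=\frac{\operatorname{tr}\operatorname{Cov}_\pi(x)}{2\gamma}-H(\pi)+\text{const}.$$
Every representation of $P$ as a finite mixture of beliefs is realized by a discrete latent with zero mismatch. Hence $\mathcal L^*-H(P)$ is the convex envelope of $\psi$ evaluated at $P$. Let $\ell$ be an affine function supporting this envelope at the interior point $P$, and put $\Psi=\psi-\ell\ge0$. Since $\mathbb E\ell(\pi_T)=\ell(P)$,
$$\mathcal L-\mathcal L^*=\sum_t\mathbb ED_t+\mathbb E\Psi(\pi_T).$$
Finally, $\Psi(P)>0$ exactly when the best collapsed model fails to attain $\mathcal L^*$, so Lemma 9 applies. ∎

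## Appendix C. Proof of Proposition 2

We first bound how well one layer can separate two Gaussians. Suppose $\mathrm{KL}[q_i\|p]\le\Lambda$ for $i=0,1$, with $\Lambda\ge1$. Normalize so that $p=\mathcal N(0,I)$ and $q_i=\mathcal N(m_i,\Sigma_i)$.

Then $\|m_i\|^2\le2\Lambda$, and the eigenvalues $v$ of $\Sigma_i$ satisfy $\sum(v-1-\log v)\le2\Lambda$. In particular, each eigenvalue is at least $e^{-2\Lambda-1}$. Since $(\sqrt v-1)^2\le v-1-\log v$, we also have $\|\Sigma_i-I\|_F^2\le2\Lambda(2+\sqrt{2\Lambda})^2$. With $E=\Sigma_0-\Sigma_1$ and $m=m_0-m_1$,
$$\mathrm{KL}[q_0\|q_1]+\mathrm{KL}[q_1\|q_0]=\tfrac12\operatorname{tr}\left(\Sigma_1^{-1}E\Sigma_0^{-1}E\right)+\tfrac12m^\top\left(\Sigma_0^{-1}+\Sigma_1^{-1}\right)m\le e^{C\Lambda}.$$
The Bretagnolle–Huber inequality $\int\min(q_0,q_1)\ge\frac12e^{-\mathrm{KL}[q_0\|q_1]}$ (Tsybakov, 2009, Lemma 2.6) now gives
$$\int\min(q_0,q_1)\ge\tfrac12\exp\left(-e^{C\Lambda}\right).\tag{11}$$

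Suppose $\mathcal G_T(P_d)\le B$, and take a model with $\mathcal L-\log2\le B+1$. The reconstruction term in (2) is nonnegative, so the KL terms sum to at most $B+2$.

Let $Q_i^t$ be the law of $z_{\le t}$ when the bit is $i$. Put $\nu_t=\min(Q_0^t,Q_1^t)$, and let $\omega_t$ be its total mass, with $\omega_0=1$. Let $\Lambda_t(z_{<t})$ be the sum of the two encoder-to-prior divergences at layer $t$. Then $\int\Lambda_t\,d\nu_{t-1}\le2(B+2)$. By Markov's inequality, $\Lambda_t\le4(B+2)/\omega_{t-1}$ on a set of $\nu_{t-1}$-mass at least $\omega_{t-1}/2$.

The minimum of two products is at least the product of the minima. So (11) gives
$$\omega_t\ge\tfrac14\,\omega_{t-1}\exp\left(-e^{4C(B+2)/\omega_{t-1}}\right).$$
Choose $A\ge2B+3$, depending only on $B$, so large that this implies $1/\omega_t\le\exp\exp(A/\omega_{t-1})$. Then $y_t=2A/\omega_t$ satisfies $y_t\le\exp\exp(y_{t-1})$, and hence $\log^*y_T\le2T+\log^*(2A)$.

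The entropy of a two-point belief is at least its smaller mass, so $\mathbb EH(\pi_T)\ge\omega_T/2$. By (5), $(d-1)\omega_T/2\le B+1$. Therefore $d\le y_T$, and $\log^*d\le2T+\log^*(2A)$. ∎

## Appendix D. Proof of Proposition 3

We may assume that the support of $P$ has at least two points. All layers are scalar, with $p=\mathcal N(0,1)$, and all constants are absolute. For a belief $\pi$, let $x^*$ be a most probable point, with ties broken by a fixed order. Define
$$\delta=1-\pi_{x^*},\qquad R(\pi)=\sum_x\sqrt{\pi_x},\qquad U(\pi)=\sum_x\pi_x\sqrt{1-\pi_x}.$$
Each of $H$, $R$ and $U$ is a sum of concave functions of the individual masses. None of them increases in expectation under any layer. We also have
$$\delta\le H(\pi)\le2\log R(\pi),\qquad\sqrt\delta\le U(\pi)\le2\sqrt\delta.\tag{12}$$

### D.1 Opening and closing layers

**Lemma 10.** *For every belief $\pi$ and every $\eta\in(0,1)$:*

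*(a) There is a layer with $D\le5\sqrt\eta$ and $\mathbb ER(\pi')\le8/\sqrt\eta$.*

*(b) There is a layer with $D\le3H(\pi)\left(1+\log\frac1\eta\right)$ and $\mathbb EH(\pi')\le9\sqrt\eta$.*

*Proof.* Given $\sigma_x\in(0,1]$, draw independent means $m_x\sim\mathcal N(0,1-\sigma_x^2)$ and put $q_x=\mathcal N(m_x,\sigma_x^2)$. Thus $q_x=p$ when $\sigma_x=1$. Writing $\mathbb E_m$ for the average over the means,
$$\mathbb E_mq_x=p,\qquad\mathbb E_m\mathrm{KL}[q_x\|p]=\log\frac1{\sigma_x},\qquad\int\sqrt{q_xp}\le\sqrt{2\sigma_x}.$$
We will use $\log(1+v)\le\sqrt v$ for $v\ge0$.

(a) Take $\sigma_x=\min(1,\pi_x/\eta)$. In the $x$-th term below, apply Jensen's inequality to all means other than $m_x$:
$$\mathbb E_mD=\sum_x\pi_x\mathbb E_m\int q_x\log\frac{\bar q}p\le\sum_x\pi_x\mathbb E_m\int q_x\log\left(1-\pi_x+\frac{\pi_xq_x}p\right).$$
Terms with $\sigma_x=1$ vanish. In the others, $\pi_xq_x(z)/p(z)\le\eta e^{z^2/2}$. Hence $\mathbb E_mD\le\sqrt\eta\int p(z)e^{z^2/4}dz=\sqrt{2\eta}$. In the same way,
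$$\mathbb E_m\mathbb ER(\pi')=\sum_x\mathbb E_m\int\sqrt{\pi_xq_x\bar q}\le\sum_x\mathbb E_m\int\sqrt{\pi_xq_x(\pi_xq_x+p)}\le\sum_x\left(\pi_x+\sqrt{2\pi_x\sigma_x}\right),$$
which is at most $1+\sqrt{2/\eta}$.

(b) Take $\sigma_{x^*}=1$, and $\sigma_x=\eta\pi_x$ for $x\ne x^*$. By (7) and (12),
$$\mathbb E_mD\le\sum_{x\ne x^*}\pi_x\log\frac1{\eta\pi_x}\le H(\pi)\left(1+\log\tfrac1\eta\right).$$
Moreover,
$$\mathbb EH(\pi')=\sum_x\int\pi_xq_x\log\frac{\bar q}{\pi_xq_x}\le\sum_x\int\Big(\pi_xq_x\sum_{y\ne x}\pi_yq_y\Big)^{1/2}.$$
For $x\ne x^*$, Jensen's inequality bounds the average of the $x$-th term by $\sqrt{2\pi_x\sigma_x}=\pi_x\sqrt{2\eta}$. The term for $x^*$ is at most $\sum_{y\ne x^*}\sqrt{\pi_y}\int\sqrt{pq_y}\le\sqrt{2\eta}$. The total is at most $2\sqrt{2\eta}$.

In each part, Markov's inequality supplies means for which both quantities are strictly below three times their average bounds. Both quantities are continuous in the means, so we can select the first suitable rational vector in a fixed enumeration. This makes the layer a Borel function of $\pi$. ∎

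### D.2 Nearly collapsed layers

**Lemma 11.** *There is $s_0>0$ such that for every belief $\pi$ and every $0<s\le s_0$ there is a layer with the following properties.*

*(a) If $\pi_{x^*}>1/6$, then $D\le C\delta s^8$ and $\mathbb EU(\pi')\le U(\pi)-c\sqrt\delta\,s^2$.*

*(b) If $\pi_{x^*}\le1/6$, then $D\le Cs^{10}$ and $\mathbb EH(\pi')\le H(\pi)-cs^2$.*

*Proof.* We use $q_x=\mathcal N(sa_x,1+s^2b_x)$ with $|a_x|\le1$, $|b_x|\le2$ and $s\le\frac12$. Parseval's identity gives
$$\chi^2(\bar q\|p)=\sum_{j\ge1}s^{2j}M_j(\pi;a,b)^2/j!\,.$$
At $s=\frac12$ this is at most $C\langle a^2+b^2\rangle$, by convexity and (8). Consequently, if $M_1=\dots=M_{J-1}=0$, then
$$D\le C(2s)^{2J}\langle a^2+b^2\rangle.\tag{13}$$

(a) Take $(a,b)=(a^\circ,b^\circ)$ with $S_0=\{x^*\}$, so that $\lambda=1-\delta$ and $u\le\delta$. The bound on $D$ follows from (9) and (13).

All points other than $x^*$ share one encoder $\tilde q$. Their total updated mass is $\delta'=\delta\tilde q/\bar q$. The contribution of $x^*$ to $U$ changes from $\sqrt\delta-\delta^{3/2}$ to $\sqrt{\delta'}-\delta'^{3/2}$. Applying Jensen's inequality to $-\delta'^{3/2}$ and to all other terms of $U$ gives
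$$U(\pi)-\mathbb EU(\pi')\ge\sqrt\delta-\mathbb E\sqrt{\delta'}=\tfrac12\sqrt\delta\ \mathrm{Hel}^2(\tilde q,\bar q).$$
The means of $\tilde q$ and $\bar q$ differ by $s\lambda\ge s/6$, and both second moments are at most $2$. So (6) with $\psi(z)=z$ gives $\mathrm{Hel}^2(\tilde q,\bar q)\ge cs^2$.

(b) Collect points in a fixed order to form disjoint sets $S_0$ and $S_1$, each with mass in $[\frac16,\frac13)$. The remaining set $S_2$ has mass greater than $\frac13$. Let $e$ vanish on $S_0$ and be constant on each of $S_1$ and $S_2$, with
$$\langle e\rangle=0,\qquad\langle e^2\rangle=\tfrac29u(1-u)\le\tfrac1{24}.$$
Then $|e|\le\frac12$. Take $(a,b)=(a^\circ,b^\circ+e)$.

Both $a^\circ$ and $b^\circ$ are constant on $S_1\cup S_2$. Adding $e$ therefore leaves $M_1,M_2,M_3$ unchanged and adds $3\langle e^2\rangle$ to $M_4$. By (9), all four vanish, and (13) gives $D\le Cs^{10}$. By (7), the entropy falls by at least $\frac12us^2-Cs^{10}$. Since $u\ge5/36$, this is at least $cs^2$ when $s_0$ is small. ∎

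### D.3 Assembling the hierarchy

*First stage.* Apply Lemma 10(a) with $\eta=N^{-6}$. This costs at most $5N^{-3}$. From then on, $\mathbb ER\le8N^3$.

*Second stage.* Call a belief *active* if $R(\pi)\le N^8$. At inactive beliefs we use collapsed layers, so they remain inactive throughout this stage. Define
$$\Phi(\pi)=U(\pi)+\frac{H(\pi)}{\log N}.$$
Let $h$ denote binary entropy. Applying (12) to $\pi$ conditioned on $x\ne x^*$ shows that an active belief satisfies $H(\pi)\le h(\delta)+2\delta\log(N^8/\sqrt\delta)$. Hence
$$\sqrt\delta\le\Phi(\pi)\le C\sqrt\delta\qquad\text{for active }\pi.\tag{14}$$

Use one layer for each $k=N,N-1,\dots,\lceil\sqrt N\rceil+1$. At an active belief, apply Lemma 11 with $s^2=A/k$ in case (a), and with $s^2=A(\log N)/k$ in case (b). By (14), a sufficiently large absolute constant $A$ ensures
$$\mathbb E\Phi(\pi')\le\left(1-\frac{10}k\right)\Phi(\pi)\le\left(\frac{k-1}k\right)^{10}\Phi(\pi).\tag{15}$$
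Since $k\ge\sqrt N$, both choices satisfy $s\le s_0$ once $N_0$ is large. In both cases,
$$D\le C\,\Phi(\pi)\,k^{-4}.\tag{16}$$
In case (a) this follows from $\delta\le\Phi$. In case (b) it follows from $(\log N)^5/k\le C$ and $\Phi\ge\sqrt{5/6}$.

By (14) and (15), just before step $k$ we have $\mathbb E[\Phi\,\mathbf 1_{\rm active}]\le C(k/N)^{10}$. By (16), the stage costs at most
$$C\sum_{k\le N}(k/N)^{10}k^{-4}\le CN^{-3}.$$
At its end, $\mathbb E[H\,\mathbf 1_{\rm active}]\le CN^{-5}\log N$. Because $(\log v)/v$ decreases for $v\ge e$, we also have
$$\mathbb E[H\,\mathbf 1_{\rm inactive}]\le\frac{2\log N^8}{N^8}\,\mathbb ER\le CN^{-5}\log N.$$
After increasing $N_0$, we conclude that $\mathbb EH\le N^{-4}$. The first two stages use at most $N$ layers.

*Third stage.* Put $y_0=N$ and $y_{j+1}=e^{y_j}$. Suppose that $\mathbb EH\le y_j^{-4}$, which holds for $j=0$. Apply Lemma 10(b) with $\eta=e^{-8y_j}/81$. The expected mismatch is at most $Cy_j^{-3}$, and afterwards $\mathbb EH\le y_{j+1}^{-4}$.

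Do this $J=\log^*d$ times. Since $y_{j+1}\ge2y_j$, the total cost is at most $CN^{-3}$. Moreover $y_J\ge\max(d,N)$, so the final belief satisfies
$$\mathbb E\,\mathrm{TC}\le d\,y_J^{-4}\le N^{-3}.$$
Adding the three stages and this terminal cost in (5) proves the proposition. ∎

## Appendix E. Proof of Proposition 6

Set $K=2,3,4$ for families (i), (ii), (iii), respectively.

*Lower bounds.* In the proof of Lemma 8, family (i) has $V_x=0$, and family (ii) has $V_x$ independent of $x$. Contraction preserves both properties. They imply $b=0$ and $b$ constant, respectively, so Lemma 7 is needed only on these subspaces.

There, $M_1=0$ gives $a=sa^\circ$. In family (i), $M_2=s^2u=0$ forces $s=0$. In family (ii), $M_3=s^3gu=0$ forces $s=0$ provided $g\ne0$, and then $M_2=0$ forces $b=0$. Choose the ball in Lemma 9 to exclude the uniform belief, so that $g\ne0$ on it. Lemmas 8 and 9 then hold with the stated $K$. Taking $\Psi=H$ gives a gap of at least $cT^{1-K}$.

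*Upper bounds.* Run only the second stage of Appendix D.3, with $N=T$ and $\Phi=U$. With two points, every belief is active and case (a) always applies. Use $a=a^\circ$, with $b=0$, $b=-u$ and $b=b^\circ$ in the three families.

In each family $M_1=\dots=M_{K-1}=0$, so (13) gives $D\le C\delta s^{2K}$. The proof that $U$ decreases is unchanged. The total mismatch is therefore at most $C\sum_{k\le T}(k/T)^{10}k^{-K}\le CT^{1-K}$. For two points $H\le CU$, so the terminal cost is at most $CdT^{-5}$. ∎
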